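# When Must Fuzzy Classifications Be Averaged?

Claude

*Autonomous unpublished manuscript*

**Abstract**

At least two individuals, possibly a continuum, classify finitely many objects into two types. Their fuzzy classifications lie in the convex hull of an arbitrary set of admissible crisp classifications in which no object has a fixed type. We prove that independence and unanimity force a weighted arithmetic mean, with finitely additive weights, if and only if the admissible set is not cube-ideal and a graph read off from the inequalities of its convex hull is strongly connected. We also find the exact condition under zero unanimity, which answers a question of Dietrich and List for finite agendas. Both results extend to $p$ types under entrywise independence. Under objectwise independence and zero unanimity, we give a sharp finite test for populations of at least $\max\{3,p\}$ individuals.

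**Contents.** 1 Introduction · 2 Acknowledgements · 3 Model · 4 An Illustration · 5 Results · A Proofs

## 1 Introduction

The axiomatic study of collective classification began with the group identification problem of Kasher and Rubinstein (1997) [13]. Maniquet and Mongin (2016) [15] considered crisp classifications that leave no type empty, and derived dictatorship from independence and unanimity. Fioravanti (2025) [11] allowed degrees of membership and obtained weighted arithmetic means instead. Meng (2025) [18] took this model to a continuum of individuals.

These two fuzzy theorems concern one particular constraint, surjectivity. They also assume optimality: if everyone gives a type the same total mass, then so does society. This axiom supplies the functional equation of Aczél-Ng-Wagner (1984) [2], and so supplies much of the linearity. We drop it and ask which constraints force averaging by themselves.

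For crisp yes/no judgments the corresponding question is settled. Nehring-Puppe (2010) [19] and Dokow-Holzman (2010) [9] characterized the constraints that force dictatorship, with and without monotonicity respectively. Their central condition is total blockedness.

For degrees, the closest work is Dietrich-List (2017) [7] on probabilistic opinion pooling, which generalizes McConway (1981) [16] and Wagner (1982) [20]. A coherent probability assignment to a finite agenda of events is the same thing as a constrained fuzzy classification into two types. Dietrich and List proved that independence and zero unanimity, which they call consensus preservation, force linearity if the agenda is totally blocked and contains a partition into at least three events. Total blockedness is necessary but not sufficient, the partition is not necessary, and they left the exact condition open. Their exact characterizations, adapted recently by Gordienko et al. (2025) [12], use stronger consensus axioms that refer to conditional probabilities or to events outside the agenda. The work of Barberà-Sonnenschein (1978) [6] and McLennan (1980) [17] on lotteries over rankings shows how delicate the boundary is: coalitional power must be additive only from six alternatives onward.

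In this paper we determine the boundary for two types and finitely many objects.

- Under **zero unanimity**, independence forces averaging exactly when the constraint is totally blocked and rounding all fractional degrees to $\frac12$ sometimes destroys feasibility (**Theorem 1**).
- Under **unanimity**, independence forces averaging exactly when the constraint is *linearly blocked*, a polyhedral weakening of total blockedness, and is not *cube-ideal* (**Theorem 2**).

Cube-ideal sets come from the theory of ideal clutters in combinatorial optimization; see Abdi et al. (2020) [1]. Through this connection, polyhedral theorems become theorems on aggregation. For example, when a group assesses which edges of a 2-connected graph cross a bipartition, independence and unanimity force averaging exactly when the graph has a $K_5$ minor. Neither theorem assumes continuity, monotonicity or symmetry.

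Both theorems extend to more types if each degree is aggregated separately. If the degrees of one object may be aggregated jointly, we give a finite test under zero unanimity (**Theorem 3**). We do not settle that setting under unanimity.

**Section 3** sets up the model, **Section 4** gives an example, and **Section 5** states the results. The appendix contains the proofs.

## 2 Acknowledgements

Several ingredients are borrowed. The crisp rule in Lemma 1(a) and the contagion argument in Lemma 2(a) are standard in judgment aggregation [7, 9, 19]. The subadditivity in Lemma 2(b) goes back to [6] in the case of rankings. Rounding to $\frac12$ is Fioravanti's example [11] showing that optimality cannot be dropped for three objects and two types. The rules in Lemma 1(b) and (c) are generalized median schemes, whose feasibility on compact ranges was studied by Barberà-Massó-Serizawa (1998) [5].

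## 3 Model

The individuals form a probability space $(I,\Sigma,\lambda)$ containing a set $E$ with $0<\lambda(E)<1$. This covers both the unit interval and finite groups of at least two people. We write $L^\infty=L^\infty(\lambda)$ and $U=\{u\in L^\infty:0\le u\le1\}$.

Let $X$ be a finite nonempty set of objects and $p\ge2$ the number of types. A *crisp classification* assigns to each object a unit vector of $\mathbb R^p$. Fix a nonempty set $\mathcal A$ of *admissible* crisp classifications, such that no object has the same type throughout $\mathcal A$. The set of *fuzzy classifications* is
$$\mathcal C=\operatorname{conv}\mathcal A .$$
The fuzzy classifications of [11, 18] arise when $\mathcal A$ consists of the surjective classifications.

A *profile* is a measurable map $c\colon I\to\mathcal C$, $i\mapsto c_i$. A *fuzzy classification aggregation function (FCAF)* is a map $\alpha$ from profiles to $\mathcal C$. A *mean* is a positive linear functional $M$ on $L^\infty$ with $M(1)=1$. We call $\alpha$ a *weighted arithmetic mean* if, for a single mean $M$,
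$$\alpha(c)(x)_t=M\big(i\mapsto c_i(x)_t\big)\qquad\text{for all }c,x,t.$$
Thus the weights are finitely additive. Every such FCAF satisfies all the assumptions below, so these assumptions cannot yield countable additivity.

**Assumption 1** (Independence). If $c_i(x)=c_i'(x)$ for a.e. $i$, then $\alpha(c)(x)=\alpha(c')(x)$.

**Assumption 1'** (Entrywise Independence). If $c_i(x)_t=c_i'(x)_t$ for a.e. $i$, then $\alpha(c)(x)_t=\alpha(c')(x)_t$.

These two assumptions coincide when $p=2$. The next three are increasingly strong.

**Assumption 2** (Zero Unanimity). If $c_i(x)_t=0$ for a.e. $i$, then $\alpha(c)(x)_t=0$.

**Assumption 2'** (Unanimity). If $c_i(x)_t=\kappa$ for a.e. $i$, where $\kappa$ is a constant, then $\alpha(c)(x)_t=\kappa$.

**Assumption 2''** (Coherence). The degree $\alpha(c)(x)_t$ lies between the essential infimum and the essential supremum of $c_i(x)_t$.

**Unless stated otherwise, $p=2$.** We record only the degree of type 1, so that $\mathcal A\subseteq\{0,1\}^X$ and $\mathcal C\subseteq[0,1]^X$. A *literal* $\ell$ is one of the functions $y\mapsto y(x)$ or $y\mapsto1-y(x)$, and $\neg\ell=1-\ell$. An independent FCAF is described by maps $f_\ell\colon U\to[0,1]$ with
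$$\ell(\alpha(c))=f_\ell(\ell(c)),\qquad f_{\neg\ell}(u)=1-f_\ell(1-u).$$

Every nontrivial linear inequality valid on $\mathcal A$ can be written as
$$\sum_{\ell\in Q}a_\ell\,\ell\ge b,\qquad a_\ell>0,$$
where $Q$ is a set of literals on distinct objects. A point $v\in\mathcal A$ is *tight* if equality holds at $v$.

- The inequality is a *clause* if $b$ and all the $a_\ell$ equal $1$. A clause is *prime* if no proper subset of $Q$ gives a valid clause. We identify a clause with its set $Q$.
- The inequality is *essential* if the vectors $(\ell(v))_{\ell\in Q}$ of the tight points affinely span the hyperplane $\sum a_\ell z_\ell=b$ in $\mathbb R^Q$.

We define two directed graphs on the literals. The graph $G_0$ has an arc $\neg\ell\to k$ whenever $\ell$ and $k$ are distinct literals of a prime clause. The graph $G_1$ has this arc whenever they are distinct literals of an essential inequality. A set of vertices is *closed* if no arc leaves it. For $y\in[0,1]^X$, let $y^\circ$ be obtained by replacing every coordinate in $(0,1)$ by $\frac12$.

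**Definition.** The set $\mathcal A$ is

- *totally blocked* if $G_0$ is strongly connected;
- *linearly blocked* if $G_1$ is strongly connected;
- *centered* if $y^\circ\in\mathcal C$ for every $y\in\mathcal C$;
- *cube-ideal* if $\mathcal C$ is the set of points of $[0,1]^X$ satisfying all valid clauses.

**Proposition 1.** The following hold.

(a) The essential inequalities define $\mathcal C$.

(b) Every prime clause $Q$ is essential. For each $\ell\in Q$ there is $v^\ell\in\mathcal A$ at which $\ell$ is the only literal of $Q$ equal to $1$.

(c) Up to scaling, an essential inequality is a bound $\ell\ge0$ if $|Q|=1$, and a clause if $|Q|=2$. If $|Q|\ge2$, each $\ell\in Q$ takes both values on the tight points.

**Proposition 2.** Totally blocked sets are linearly blocked. Cube-ideal sets are centered.

## 4 An Illustration

**Example 1.** The vertices of a graph $H$ are to be split into two camps. The objects are the edges, and an edge has type 1 if its ends lie in different camps. Thus $\mathcal A$ is the set of cuts of $H$. Two individuals report $y,z\in\mathcal C$. On each edge, society takes the point between their reports that is closest to $\frac12$:
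$$\alpha(y,z)(e)=\operatorname{med}\big(y(e),z(e),\tfrac12\big).$$
This rule is independent and coherent, and it is not a weighted arithmetic mean. If $H$ is planar, $\mathcal A$ is cube-ideal [4], and Lemma 1 below shows that the outcome always lies in $\mathcal C$.

Now let $H=K_5$. Every cut has at most six edges, and the ten cuts with six edges affinely span the hyperplane $\sum_ey(e)=6$. Let $y$ be the midpoint of their average and the cut $\{1,2\}\mid\{3,4,5\}$. Then
$$y(12)=y(34)=y(35)=y(45)=\tfrac3{10},\qquad y(e)=\tfrac45\ \text{ otherwise}.$$
Obtain $z$ from $y$ by moving a small amount $\delta>0$ from edge $34$ to edge $12$. Then $z\in\mathcal C$, but the outcome has total mass $6+\delta$ and is infeasible.

Our results show that no other nonlinear unanimous rule survives: on $K_5$, every independent and unanimous FCAF is a weighted arithmetic mean. Zero unanimity is not enough, since $\alpha(y,z)=\big(\frac{y+z}2\big)^\circ$ is feasible on every graph.

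## 5 Results

We begin with the rules that escape averaging. For a set $S$ of literals and $y,z\in[0,1]^X$, define $o_S(y,z)$ object by object. If $y(x)=z(x)$, take this common value. Otherwise let $\ell$ be the literal on $x$ with $\ell(y)>\ell(z)$, and take $y(x)$ if $\ell\in S$ and $z(x)$ if $\ell\notin S$.

**Lemma 1.**

(a) If $S$ is closed in $G_0$, then $o_S$ maps $\mathcal A\times\mathcal A$ into $\mathcal A$.

(b) $S$ is closed in $G_1$ iff $o_S$ maps $\mathcal C\times\mathcal C$ into $\mathcal C$. The closed sets are unchanged if $G_1$ is built from any system of essential inequalities defining $\mathcal C$, such as the facets when $\mathcal C$ is full-dimensional.

(c) If $\mathcal A$ is cube-ideal, the coordinatewise map $\operatorname{med}(y,z,\frac12)$ sends $\mathcal C\times\mathcal C$ into $\mathcal C$.

**Lemma 2.** Let $\alpha$ be independent and zero unanimous.

(a) If $\ell\to k$ in $G_0$, then $f_\ell\le f_k$.

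(b) If $\neg\ell,k,k'$ are distinct literals of a prime clause, then $f_\ell(u+w)\le f_k(u)+f_{k'}(w)$ whenever $u,w,u+w\in U$.

For $v_1,v_2,v_3\in\mathcal A$, let $T_\beta(v_1,v_2,v_3)$ give an object the degree $0$, $\beta$, $1-\beta$ or $1$ according as $0$, $1$, $2$ or $3$ of the $v_j$ give it degree $1$.

**Lemma 3.** If $T_\beta$ maps $\mathcal A^3$ into $\mathcal C$ for some $\beta>\frac13$, then $\mathcal A$ is centered. In particular, $\mathcal A$ is centered iff $T_{1/2}$ maps $\mathcal A^3$ into $\mathcal C$.

**Theorem 1.** Let $p=2$. Every independent and zero unanimous FCAF is a weighted arithmetic mean iff $\mathcal A$ is totally blocked and not centered.

Unanimity needs a different argument. Without total blockedness, Lemma 2 does not show that all objects are treated alike. Moreover, the averaging behind Lemma 3 destroys unanimity. We instead magnify the FCAF near the vertices of $\mathcal C$ and compare slopes along a finer graph.

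Let $G_2$ have the vertices $(\ell,\varepsilon)$, where $\ell$ is a literal and $\varepsilon\in\{0,1\}$. For every essential inequality, every tight $v$ and all distinct $\ell,k\in Q$, it has the arc
$$(\neg\ell,\neg\ell(v))\to(k,k(v)).$$

**Lemma 4.** If $\mathcal A$ is linearly blocked and not cube-ideal, then $G_2$ is strongly connected.

**Lemma 5.** Let $\mathcal A$ be linearly blocked, and let $\alpha$ be independent and unanimous. For every literal $\ell$ there is a literal $s$ such that $f_\ell\le f_s$ and
$$f_s(u+w)\le f_s(u)+f_s(w),\qquad f_s(u)\le\|u\|_\infty,\qquad f_s(u)\le f_s(u+\kappa)+\kappa$$
whenever the arguments lie in $U$ and $\kappa\ge0$ is a constant.

Given an essential inequality and a tight point $v$, let $\ell_v$ be whichever of $\ell,\neg\ell$ vanishes at $v$, and put $\sigma_\ell=(-1)^{\ell(v)}$. The inequality then reads $\sum_{\ell\in Q}\sigma_\ell a_\ell\,\ell_v\ge0$.

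**Lemma 6.** Let $\mathcal A$ be linearly blocked and not cube-ideal. For each literal $\ell$, let $g_\ell\colon L^\infty_+\to[0,\infty)$ be positively homogeneous with $g_\ell(1)=1$. Suppose that
$$\sum_{\ell\in Q}\sigma_\ell a_\ell\;g_{\ell_v}\big(\ell_v(y^+)\,r^++\ell_v(y^-)\,r^-\big)\ge0\tag{1}$$
for every essential inequality, every tight $v$, all $y^\pm\in\mathcal C$ and all $r^\pm\in L_+^\infty$. Then there is a mean $M$ such that $g_\ell(r)=M(r)$ for all $\ell$ and all $r$ with $\operatorname{ess\,inf}r>0$.

**Theorem 2.** Let $p=2$. The following statements are equivalent:

(i) every independent and unanimous FCAF is a weighted arithmetic mean;

(ii) every independent and coherent FCAF is a weighted arithmetic mean;

(iii) $\mathcal A$ is linearly blocked and not cube-ideal.

The same condition governs strategic voting. Following Dietrich-List (2023) [8], who proved an impossibility theorem for probability aggregation, we call an FCAF *manipulable* if some individual can, by misreporting, move the social degree of some object in the direction of her own. It is *dictatorial* if $\alpha(c)=c_i$ for a fixed $i$.

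**Corollary 1.** Let $p=2$, and let $I$ be a finite set of at least two individuals with the uniform measure. Every independent, unanimous and non-manipulable FCAF is dictatorial iff $\mathcal A$ is linearly blocked and not cube-ideal.

**Corollary 2.** In the following two-type problems, independence and the indicated assumption force a weighted arithmetic mean exactly in the stated cases.

| Admissible classifications | Zero unanimity | Unanimity |
|---|---|---|
| (a) $m\ge3$ objects, at least $q_t\ge1$ of type $t$, with $q_1+q_2\le m$ | $\max\{q_1,q_2\}\ge2$ | $\max\{q_1,q_2\}\ge2$ |
| (b) pairwise comparisons in strict rankings of $n\ge3$ alternatives | $n\ge6$ | $n\ge6$ |
| (c) cuts of a simple 2-connected graph $H$ | never | $H$ has a $K_5$ minor |
| (d) truth values of $n\ge3$ logically independent events and their pairwise conjunctions | never | always |

Row (b) recovers McLennan's threshold [17]. Rows (c) and (d) also show that neither implication in Proposition 2 can be reversed.

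We now allow any number of types. Let $\mathcal A'$ be the two-type version of $\mathcal A$ whose objects are the pairs $(x,t)$ for which $v(x)_t$ is not constant on $\mathcal A$.

**Corollary 3.** For any $p\ge2$, Theorems 1 and 2 hold with entrywise independence in place of independence, and with the conditions imposed on $\mathcal A'$.

Finally we return to Assumption 1. An *$n$-person lottery rule* is a map $F\colon\mathcal A^n\to\mathcal C$ such that $F(v_1,\dots,v_n)(x)$ depends only on the types that $v_1,\dots,v_n$ give to $x$, and is supported on those types. These rules form a polytope. A *random dictatorship* is a rule $F=\sum_jw_jv_j$ with fixed weights.

**Theorem 3.** Let $p\ge2$ and $n=\max\{3,p\}$, and suppose that $I$ can be partitioned into $n$ sets of positive measure. Every independent and zero unanimous FCAF is a weighted arithmetic mean iff every $n$-person lottery rule is a random dictatorship. For each $p$, this fails for some $\mathcal A$ if only $(n-1)$-person rules are tested.

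By comparison, Kirousis-Kolaitis-Livieratos [14] showed that three individuals suffice for the corresponding crisp test, whatever the number of types.

## A Proofs

The main results depend on the lemmas as follows:
$$\text{Lemmas 1, 2, 3}\Rightarrow\text{Theorem 1},\qquad\text{Lemma 2}\Rightarrow\text{Lemma 5},\qquad\text{Lemma 4}\Rightarrow\text{Lemma 6},$$
$$\text{Lemmas 1, 5, 6}\Rightarrow\text{Theorem 2}.$$

### A.1 Proof of Propositions 1 and 2

(a) Choose $Y\subseteq X$ such that the projection of the affine hull of $\mathcal C$ to $\mathbb R^Y$ is bijective. The image of $\mathcal C$ is full-dimensional, and its facet inequalities are essential. On $\mathcal C$, each coordinate outside $Y$ is an affine function of those in $Y$. Both inequalities forming such an equation are essential, because all of $\mathcal A$ is tight and the coordinates in $Y$ are free on the affine hull. Together these inequalities define $\mathcal C$.

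(b) The point $v^\ell$ exists because $Q\setminus\{\ell\}$ is not a valid clause. These points give the unit vectors of $\mathbb R^Q$, which span the hyperplane.

(c) The case $|Q|=1$ holds because no literal is constant on $\mathcal A$. Two distinct points of $\{0,1\}^2$ on a line with positive normal must be $(1,0)$ and $(0,1)$, which gives the case $|Q|=2$. Finally, no coordinate is constant on a hyperplane whose equation involves at least two coordinates.

The first part of Proposition 2 follows from (b). For the second, if $y$ satisfies a clause, then one of its literals equals $1$ at $y$ or two of them are positive. In both cases $y^\circ$ satisfies the clause. ∎

### A.2 Proof of Lemma 1

Suppose that $y$ and $z$ satisfy $\sum_Qa_\ell\ell\ge b$ but $o=o_S(y,z)$ does not. Then there are $k,\ell\in Q$ with $k(o)<k(y)$ and $\ell(o)<\ell(z)$. The first gives $k(y)>k(z)$ and $k\notin S$. The second gives $\ell(y)<\ell(z)$ and $\neg\ell\in S$. So $\ell\ne k$, and the arc $\neg\ell\to k$ generated by this inequality leaves $S$.

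A $0$–$1$ vector lies in $\mathcal A$ iff it satisfies all prime clauses, so (a) follows. The same argument shows that $o_S$ preserves $\mathcal C$ if $S$ is closed under the arcs of any system defining $\mathcal C$.

Conversely, suppose that an essential inequality has distinct $\ell,k\in Q$ with $\neg\ell\in S$ and $k\notin S$. Since the tight points span the hyperplane, there are $y,z\in\mathcal C$ that satisfy it with equality, agree on $Q\setminus\{\ell,k\}$, and have $\ell(y)<\ell(z)$ and $k(y)>k(z)$. Then $o_S(y,z)$ takes the smaller value of both $\ell$ and $k$, and violates the inequality. This proves (b).

For (c), let $o=\operatorname{med}(y,z,\frac12)$ and take a valid clause $Q$. If two of its literals are at least $\frac12$ at $o$, the clause holds. Otherwise there is $k\in Q$ such that every other $\ell\in Q$ has $\ell(o)<\frac12$, and hence $\ell(o)=\max\{\ell(y),\ell(z)\}$. Say $k(y)\le k(z)$. Then $\ell(o)\ge\ell(y)$ for all $\ell\in Q$, so the clause holds again. ∎

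### A.3 Proof of Lemma 2

For (b), use the profile $(1-u-w)v^{\neg\ell}+uv^k+wv^{k'}$. By zero unanimity, the other literals of the clause vanish at the outcome. The outcome satisfies the clause, so
$$f_{\neg\ell}(1-u-w)+f_k(u)+f_{k'}(w)\ge1,$$
which is the claim. For (a), use $(1-u)v^{\neg\ell}+uv^k$ in the same way. ∎

### A.4 Proof of Lemma 3

The map $T_\beta$ is affine in $\beta$, and $T_{1/3}$ is the ordinary average. By convexity we may therefore assume $\frac13<\beta\le\frac12$.

Given $y\in\mathcal C$, let $v_1,v_2,v_3$ be independent random elements of $\mathcal A$, each with expectation $y$. The expectation of $T_\beta(v_1,v_2,v_3)$ lies in $\mathcal C$. It is obtained by applying to each coordinate of $y$ the map
$$\psi(\xi)=3\beta\,\xi(1-\xi)^2+3(1-\beta)\,\xi^2(1-\xi)+\xi^3 .$$
We have
$$\psi(\xi)-\tfrac12=\big(\xi-\tfrac12\big)\big(1-2(3\beta-1)\,\xi(1-\xi)\big).$$
So $\psi$ fixes $0$ and $1$, and its iterates converge to $\frac12$ on $(0,1)$. Since $\mathcal C$ is closed, $y^\circ\in\mathcal C$. For the last assertion, note that $T_{1/2}=(T_{1/3})^\circ$. ∎

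### A.5 Proof of Theorem 1

*Necessity.* If $\mathcal A$ is centered, then $\alpha(c)=\big(\int c\,d\lambda\big)^\circ$ is an independent and zero unanimous FCAF. It sends the unanimous degree $\frac13$ to $\frac12$, so it is not a weighted arithmetic mean.

If $\mathcal A$ is not totally blocked, let $S$ be a nonempty proper closed set of $G_0$. Let $y$ and $z$ be the averages of the profile over $E$ and $I\setminus E$. Take independent random $v,v'\in\mathcal A$ with expectations $y,z$, and let $\alpha(c)$ be the expectation of $o_S(v,v')$. This lies in $\mathcal C$ by Lemma 1(a). Its value at $x$ depends only on $y(x)$ and $z(x)$, and it is zero unanimous. Moreover, $f_\ell(\mathbf 1_E)$ equals $1$ for $\ell\in S$ and $0$ for $\ell\notin S$. For a weighted arithmetic mean all the $f_\ell$ coincide, so $\alpha$ is not one.

*Sufficiency.* Let $\mathcal A$ be totally blocked and not centered, and let $\alpha$ be independent and zero unanimous. By Lemma 2(a), all the $f_\ell$ equal one map $\varphi$, and $\varphi(1-u)=1-\varphi(u)$.

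Some prime clause has at least three literals. Otherwise every arc $\ell\to k$ would give $\ell\le k$ on $\mathcal A$, and a path from $\ell$ to $\neg\ell$ would make $\ell$ constant. Hence $\varphi$ is subadditive by Lemma 2(b).

Suppose that $\varphi(u_1+u_2)<\varphi(u_1)+\varphi(u_2)$ for some $u_1,u_2$. With $u_3=1-u_1-u_2$, we get
$$\beta:=\tfrac13\big(\varphi(u_1)+\varphi(u_2)+\varphi(u_3)\big)>\tfrac13 .$$
For $v_1,v_2,v_3\in\mathcal A$, the average of $\alpha\big(\sum_ju_{\pi(j)}v_j\big)$ over the six permutations $\pi$ equals $T_\beta(v_1,v_2,v_3)$. This average lies in $\mathcal C$, so Lemma 3 makes $\mathcal A$ centered, a contradiction.

Thus $\varphi$ is additive on $U$. Being nonnegative, it is monotone, and so its homogeneity extends from rational to real scalars. It therefore extends to a mean. ∎

### A.6 Proof of Lemma 4

For $N=(\ell,\varepsilon)$ write $\bar N=(\neg\ell,1-\varepsilon)$. If $N\to N'$ is an arc of $G_2$, then so is $\bar N'\to\bar N$.

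Suppose that $G_2$ is not strongly connected, and let $T$ be a minimal nonempty closed set. Then $T$ is proper. Consider an arc $\ell\to k$ of $G_1$. By Proposition 1(c), each vertex $(\ell,\varepsilon)$ has an arc to some $(k,\varepsilon')$, and each $(k,\varepsilon')$ has an arc from some $(\ell,\varepsilon)$. So the number of vertices of $T$ over a literal cannot decrease along arcs of $G_1$. As $G_1$ is strongly connected, this number is constant, and it must be $1$. Write $T=\{(\ell,\varepsilon(\ell))\}$.

The set $T^*=\{N:\bar N\notin T\}$ is also closed. By minimality, $T\cap T^*$ is either empty or equal to $T$.

*Case 1: $T\cap T^*=\emptyset$.* Then $T$ is invariant under $N\mapsto\bar N$, so $T^*$ is its complement. Hence no arc enters or leaves $T$. For distinct $\ell,k$ in an essential inequality and every tight $v$, this gives
$$\neg\ell(v)=\varepsilon(\neg\ell)\iff k(v)=\varepsilon(k).$$
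So the tight points satisfy a nontrivial linear equation in $\ell$ and $k$ alone, which forces $|Q|=2$. By Proposition 1, $\mathcal A$ is cube-ideal, a contradiction.

*Case 2: $T\subseteq T^*$.* Then $\varepsilon(\neg\ell)=\varepsilon(\ell)$ for all $\ell$. Take an essential inequality with $|Q|\ge2$. Put $z_\ell=\ell$ if $\varepsilon(\ell)=0$, and $z_\ell=\neg\ell$ if $\varepsilon(\ell)=1$. Closedness of $T$ says that at most one $z_\ell$ equals $1$ at any tight point. Each $z_\ell$ equals $1$ at some tight point, so the hyperplane is $\sum_Qz_\ell=1$.

Since all $a_\ell$ are positive, $\varepsilon$ is constant on $Q$. Since $G_1$ is strongly connected, $\varepsilon$ is constant on all literals.

If $\varepsilon\equiv0$, every essential inequality with $|Q|\ge2$ is a clause up to scaling, and $\mathcal A$ is cube-ideal. If $\varepsilon\equiv1$, every such inequality reads $\sum_Q\neg\ell\le1$. Then each arc $\neg\ell\to k$ of $G_1$ gives $\neg\ell\le k$ on $\mathcal A$, and a path from a literal to its negation makes that literal constant. Both outcomes are contradictions. ∎

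### A.7 Proof of Lemma 5

Let $S$ be a closed strongly connected component of $G_0$ reachable from $\ell$. By Lemma 2(a), the maps $f_s$ with $s\in S$ equal one map $\varphi$, and $f_\ell\le\varphi$.

*Step 1: some prime clause with at least three literals contains $\neg s$ for an $s\in S$.*

Suppose not. Then every prime clause containing such a $\neg s$ is $\{\neg s,s'\}$ with $s'\in S$. So all literals of $S$ coincide on $\mathcal A$. In particular, $S$ does not contain a literal together with its negation. For $v\in\mathcal A$, let $\hat v$ be obtained by setting all literals of $S$ to $1$. It satisfies every prime clause, so $\hat v\in\mathcal A$.

As $G_1$ is strongly connected, some essential inequality contains distinct literals $\neg s$ and $k$ with $s\in S$ and $k\notin S$. If no literal of $Q$ other than $\neg s$ concerns an object occurring in $S$, take a tight $v$ with $s(v)=0$. Then $\hat v$ violates the inequality, which is impossible.

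Otherwise $Q$ contains $s'$ or $\neg s'$ for some $s'\in S\setminus\{s\}$. The equation $s=s'$ holds at all tight points, so it defines the hyperplane. Positivity of the coefficients gives $Q=\{\neg s,s'\}$. Hence $k=s'\in S$, again a contradiction.

*Step 2: the three inequalities.*

Take a prime clause containing distinct literals $\neg s,s',s''$ with $s\in S$. Since $S$ is closed, $s',s''\in S$. So $\varphi$ is subadditive by Lemma 2(b).

Let $R\subseteq\{0,1\}^3$ consist of the values of $(s,s',s'')$ at those points of $\mathcal A$ where the other literals of the clause vanish. Then $R$ contains $000$, $110$ and $101$, and $s\le s'+s''$ holds on $R$. Suppose that a triple in $U^3$ is a convex combination of points of $R$ with measurable weights. It then comes from a profile on which the other literals vanish. By zero unanimity, applying $\varphi$ to its entries gives a point of $\operatorname{conv}R$. There are three cases.

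- If $011\in R$, use
$$\big(u,\tfrac\kappa2,\tfrac\kappa2\big)=\tfrac u2(110)+\tfrac u2(101)+\tfrac{\kappa-u}2(011)\quad\text{with }\kappa=\|u\|_\infty,$$
and, for any allowed $\kappa$,
$$(u,u+\kappa,\kappa)=u(110)+\kappa(011),$$
putting the remaining weight on $000$. Unanimity and $s\le s'+s''$ give the two remaining inequalities.
- If $010\in R$, the triple $(u,u+w,0)$ gives $\varphi(u)\le\varphi(u+w)$.
- If neither point is in $R$, then $s'\le s$ on $R$, and the triple $(u+w,u,w)$ gives $\varphi(u)\le\varphi(u+w)$.

In the last two cases $\varphi$ is monotone, and the remaining inequalities follow from unanimity. ∎

### A.8 Proof of Lemma 6

Call $r\in L^\infty_+$ *balanced* if $g_\ell(r)$ has the same value $g(r)$ for all $\ell$. The constant $1$ is balanced. For balanced $r$, for $w\in L^\infty$ with $|w|\le r$, and for $0<h\le1$, attach a slope to each vertex of $G_2$:
$$D_{(\ell,0)}(h)=\frac{g_\ell(r+hw)-g(r)}h,\qquad D_{(\ell,1)}(h)=\frac{g(r)-g_{\neg\ell}(r-hw)}h .$$
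For $\rho>0$, write $N\preceq_\rho N'$ if there is $h_0>0$, **independent of $r$ and $w$**, such that
$$D_N(h)\le D_{N'}(\rho h)\qquad\text{for all such }r,w\text{ and all }0<h\le h_0 .$$
These relations compose, and their ratios multiply. Replacing $w$ by $-w$ turns $D_N$ into $-D_{\bar N}$, with $\bar N$ as in A.6. Hence
$$N\preceq_\rho N'\implies\bar N'\preceq_{1/\rho}\bar N.\tag{2}$$

*Step 1: every arc of $G_2$ gives a relation.*

Fix an essential inequality, a tight $v$, and distinct $\ell,k\in Q$. Let $P$ be the convex hull of the vectors $(j_v(v'))_{j\in Q}$ over all tight $v'$. It spans the hyperplane $\sum_j\sigma_ja_jz_j=0$. Choose $z$ in its relative interior. All coordinates of $z$ are positive by Proposition 1(c).

Put $d_\ell=-\sigma_\ell/a_\ell$, $d_k=\sigma_k/a_k$, and $d_j=0$ otherwise. Then $d$ lies in the hyperplane, so $z\pm\eta d\in P$ for some $\eta>0$. Let $y^\pm\in\mathcal C$ be points with these coordinates. For $0<\delta\le\eta$, apply (1) with $r^\pm=\frac12(r\pm\delta w/\eta)$ to obtain
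$$\sum_{j\in Q}\sigma_ja_j\,g_{j_v}(z_jr+\delta d_jw)\ge0 .$$
Subtract $\sum_j\sigma_ja_jz_j\,g(r)=0$, use homogeneity, and divide by $\delta$. Only two terms remain. With $h=\delta/(a_\ell z_\ell)$ and $h'=\delta/(a_kz_k)$, both at most $1$, we get
$$\sigma_\ell\frac{g_{\ell_v}(r-\sigma_\ell hw)-g(r)}h+\sigma_k\frac{g_{k_v}(r+\sigma_kh'w)-g(r)}{h'}\ge0 .$$
The first term is $-D_{(\neg\ell,\neg\ell(v))}(h)$ and the second is $D_{(k,k(v))}(h')$. Therefore
$$(\neg\ell,\neg\ell(v))\preceq_\rho(k,k(v)),\qquad\rho=\frac{a_\ell z_\ell}{a_kz_k}.$$

If $|Q|\ge3$, the coordinates $z_\ell$ and $z_k$ can be varied independently, so this holds for an open interval of ratios $\rho$. Such an inequality exists by Proposition 1, because $\mathcal A$ is not cube-ideal.

*Step 2: $N\preceq_1N'$ for all $N,N'$.*

By Lemma 4 and Step 1, any vertex is related to any other with some ratio. Fix $N$ and let
$$\Gamma=\{\log\rho:N\preceq_\rho N\}.$$
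This set is closed under addition. It contains an open interval, obtained from a closed walk through an arc with $|Q|\ge3$. Hence it contains a half-line.

Choose $\gamma\in\Gamma\setminus\{0\}$. By (2), $\bar N\preceq_{e^{-\gamma}}\bar N$. Walk from $N$ to $\bar N$, use this relation $n$ times, and walk back. This shows that $\gamma_0-n\gamma\in\Gamma$ for a fixed $\gamma_0$ and all $n\ge1$. Also $n\gamma\in\Gamma$, so $\Gamma$ is unbounded in both directions. Adding the half-line gives $\Gamma=\mathbb R$. The ratio of any relation from $N$ to $N'$ can therefore be corrected to $1$.

*Step 3: linearity.*

There are finitely many vertices, so there is one $h_1>0$ such that all the slopes $D_N(h_1)$ coincide, for every $r$ and $w$. In other words, if $r$ is balanced and $|w|\le h_1r$, then $r+w$ and $r-w$ are balanced and
$$g(r+w)+g(r-w)=2g(r).\tag{3}$$

Let $L^\infty_{++}$ be the cone of functions with positive essential infimum. A segment in this cone can be divided into equal steps $w$ such that $|w|\le h_1r$ at each of its points $r$. Starting from $1$, we conclude that every element of $L_{++}^\infty$ is balanced.

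Now divide an arbitrary segment $[r,r']$ in the cone into an even number of such steps. By (3), the values of $g$ at the division points form an arithmetic progression. Thus $g(\frac{r+r'}2)=\frac12(g(r)+g(r'))$. By homogeneity, $g$ is additive on $L^\infty_{++}$, so it extends to a linear functional $M$ on $L^\infty$ with $M(1)=1$. For $u\ge0$ and $\kappa>0$ we have $M(u)=g(u+\kappa)-\kappa\ge-\kappa$. Hence $M$ is a mean. ∎

### A.9 Proof of Theorem 2

(i)$\Rightarrow$(ii) holds because coherence implies unanimity.

(ii)$\Rightarrow$(iii). Let $y$ and $z$ be the averages of the profile over $E$ and $I\setminus E$. If $G_1$ has a nonempty proper closed set $S$, take $\alpha(c)=o_S(y,z)$. If $\mathcal A$ is cube-ideal, take $\alpha(c)=\operatorname{med}(y,z,\frac12)$. By Lemma 1 these are FCAFs, and they are independent and coherent. In the first case $f_\ell(\mathbf 1_E)$ depends on $\ell$. In the second, $f_\ell(\mathbf 1_E)=f_\ell(\frac12\mathbf 1_E)=\frac12$. So neither is a weighted arithmetic mean.

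(iii)$\Rightarrow$(i). Let $\alpha$ be independent and unanimous. We use a Banach limit [3, Chapter II]: a linear functional $\operatorname{Lim}$ on the bounded real functions on $[0,\infty)$ that is translation invariant and lies between the lower and upper limits at infinity. By Lemma 5, $f_\ell(u)\le\|u\|_\infty$ for every $\ell$. So we may define
$$g_\ell(r)=\operatorname*{Lim}_{\theta\to\infty}\,e^\theta f_\ell(e^{-\theta}r),\qquad r\in L^\infty_+ .$$
Translation invariance makes $g_\ell$ positively homogeneous, and unanimity gives $g_\ell(1)=1$.

To verify (1), note that for small $\tau=e^{-\theta}$,
$$v+\tau r^+(y^+-v)+\tau r^-(y^--v)$$
is a profile. On it, $\ell_v$ equals $\tau\big(\ell_v(y^+)r^++\ell_v(y^-)r^-\big)$. The outcome satisfies $\sum\sigma_\ell a_\ell\,\ell_v\ge0$. Dividing by $\tau$ and applying $\operatorname{Lim}$ gives (1). Let $M$ be the mean provided by Lemma 6.

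It remains to pass from $g$ back to $f$. Fix $\ell$ and $u\in U$, and take $s$ from Lemma 5. For $0<\tau\le1$ and $n=\lfloor1/\tau\rfloor$, we have
$$f_s(u)\le nf_s(\tau u)+f_s\big((1-n\tau)u\big)\le\frac{f_s(\tau u)}\tau+\tau .$$
Thus $f_s(u)\le g_s(u)$. For $\kappa>0$, the last inequality of Lemma 5, applied to $\tau u$ and $\tau\kappa$, gives
$$g_s(u)\le g_s(u+\kappa)+\kappa=M(u)+2\kappa .$$
Hence $f_\ell(u)\le M(u)$ for every $\ell$ and $u$. Applying this to $\neg\ell$ and $1-u$ gives $f_\ell(u)\ge M(u)$. So $f_\ell=M$ on $U$ for all $\ell$. ∎

### A.10 Proof of Corollary 1

If the condition holds, the FCAF is a weighted arithmetic mean by Theorem 2. Suppose that an individual has weight in $(0,1)$. If her degree for an object is $\frac12$ and all the others report $0$, she can manipulate by reporting slightly more. So non-manipulability forces a dictator.

If the condition fails, use the rules of A.9 with $y=c_1$ and $z=c_2$. They are not weighted arithmetic means, hence not dictatorial. On each object they return $y$, $z$, $\min\{y,z\}$, $\max\{y,z\}$ or $\operatorname{med}(y,z,\frac12)$. None of these five functions is manipulable. ∎

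### A.11 Proof of Corollary 2

We apply Theorems 1 and 2 together with Proposition 2.

(a) Any $m-q_1+1$ positive literals form a prime clause, as do any $m-q_2+1$ negative ones. So $x\to\neg x'$ and $\neg x\to x'$ whenever $x\ne x'$. As $m\ge3$, the set $\mathcal A$ is totally blocked.

If $q_1=q_2=1$, then $\mathcal C$ is cut out of the cube by $1\le\sum_xy(x)\le m-1$, so $\mathcal A$ is cube-ideal. If $q_1\ge2$, let $y$ be the average of the $q_1$-element subsets of a fixed set of $q_1+1$ objects. Then $y^\circ$ has total mass $(q_1+1)/2<q_1$, so $\mathcal A$ is not centered. The case $q_2\ge2$ is symmetric.

(b) The prime clauses $[a\succ b]+[b\succ c]+[c\succ a]\ge1$ give arcs that change either alternative of a comparison. So $\mathcal A$ is totally blocked. For $n\le5$, these clauses and the bounds define $\mathcal C$ (Dridi [10]), so $\mathcal A$ is cube-ideal.

For $n\ge6$, let $y$ be the average of all rankings with $a_i\succ b_j$ for $i\ne j$ in $\{1,2,3\}$. Each such ranking has $b_i\succ a_i$ for at most one $i$. But $y^\circ$ keeps degree $1$ on the six imposed comparisons and gives each $b_i\succ a_i$ degree $\frac12$. So $y^\circ\notin\mathcal C$.

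(c) A partial labelling of the edges extends to a cut iff no fully labelled cycle has an odd number of ones. So the prime clauses are those forbidding an odd pattern on a cycle. Any two edges lie on a common cycle, which has length at least three. Hence any two literals on distinct edges lie in a common prime clause, and $\mathcal A$ is totally blocked.

The cuts form a vector space over $\mathbb F_2$. If $y$ is a convex combination of a set $B$ of cuts with positive weights, then $y^\circ$ is the real average of the $\mathbb F_2$-affine span of $B$. So $\mathcal A$ is centered. Finally, Barahona and Mahjoub [4] proved that the bounds and the cycle clauses define $\mathcal C$ iff $H$ has no $K_5$ minor.

(d) Write $x_j$ for the events and $x_{jk}$ for their conjunctions. The set $\mathcal A$ is closed under coordinatewise minimum. By Proposition 1(b), a prime clause therefore has at most one positive literal. So the negative literals form a closed set of $G_0$, and $\mathcal A$ is not totally blocked.

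The arcs $x_j\to x_{jk}\to x_k$ of $G_0$ connect all positive literals. Their contrapositives connect all negative literals, and $x_1\to\neg x_2$ is also an arc. The inequality
$$\neg x_1+\neg x_2+\neg x_3+x_{12}+x_{13}+x_{23}\ge2$$
is valid, and is tight when one or two of $x_1,x_2,x_3$ are true. These six patterns are affinely independent, so the inequality is essential and gives the arc $\neg x_{12}\to x_{13}$ of $G_1$. Hence $\mathcal A$ is linearly blocked.

Let $y$ be the average of the three points at which exactly one event is true and that event is $x_1$, $x_2$ or $x_3$. Then $y^\circ$ violates the inequality. So $\mathcal A$ is not centered, and hence not cube-ideal. ∎

### A.12 Proof of Corollary 3

Entrywise independent FCAFs for $\mathcal A$ are exactly the independent FCAFs for $\mathcal A'$. Unanimity, coherence and weighted arithmetic means correspond directly. Zero unanimity corresponds as well: the degrees of an object sum to $1$, so preserving unanimous zeros also preserves unanimous ones. ∎

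### A.13 Proof of Theorem 3

*Only if.* Let $F$ be an $n$-person lottery rule, and partition $I$ into $n$ sets of positive measure. Given a profile, take independent random $v_1,\dots,v_n\in\mathcal A$ whose expectations are its averages over these sets. The expectation of $F(v_1,\dots,v_n)$ defines an independent and zero unanimous FCAF. It agrees with $F$ on crisp profiles that are constant on each set. If it is a weighted arithmetic mean, $F$ is a random dictatorship.

*If.* Let $\alpha$ be independent and zero unanimous. For $u_1,\dots,u_n\in U$ with sum $1$, the map $(v_j)\mapsto\alpha(\sum_ju_jv_j)$ is a lottery rule. So it equals $\sum_jw_jv_j$ for some weights.

Fix an object $x$, a type $t$ and $v,v'\in\mathcal A$ with $v(x)_t=1$ and $v'(x)_t=0$. Put
$$\varphi(u)=\alpha\big(uv+(1-u)v'\big)(x)_t .$$
Placing $v$ in position $j$ and $v'$ elsewhere gives $w_j=\varphi(u_j)$. Placing $v$ in positions $1$ and $2$ gives $\varphi(u_1+u_2)=\varphi(u_1)+\varphi(u_2)$. Since $n\ge3$, the map $\varphi$ is additive on $U$, and it extends to a mean $M$.

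Since $n\ge p$, any profile agrees on any given object with a profile of the form $\sum_ju_jv_j$. By independence, $\alpha$ is the weighted arithmetic mean given by $M$.

*Sharpness for $p\le3$.* Use only two types and take Corollary 2(a) with $m=3$ and $q_1=q_2=1$. This set is centered, so a nonlinear FCAF exists. It is also totally blocked. Lemma 2(a), applied to the extension above, shows that a two-person lottery rule gives the first person the same weight in every disagreement. So every such rule is a random dictatorship.

*Sharpness for $p\ge4$.* Choose $d\in\mathbb Z^p$ as follows. If $p=2k$, it has $k$ entries $1$ and $k$ entries $-1$. If $p=2k+1$, it has $k+1$ entries $1$, $k-1$ entries $-1$, and one entry $-2$. Its entries sum to zero.

Let $\mathcal T$ consist of the nonempty proper sets $T$ of types with $\sum_{t\in T}d_t=0$. The sets with entries $(1,-1)$ and $(1,1,-2)$ show that a vector orthogonal to all the indicators $\mathbf 1_T$ is a multiple of $d$.

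Take one object $x_0$, which may have any type. For each $T\in\mathcal T$, take three further objects of type 1 or 2. Require that exactly one of the three has type 1, and that this is the first iff the type of $x_0$ lies in $T$. Then $\mathcal C$ is defined by the linear versions of these requirements, since the choice between the second and third objects is free. Given a profile, take its average $y$ and replace $y(x_0)$ by
$$y(x_0)+\tfrac12\Big(\min_ty(x_0)_t\Big)\,d .$$
This is an independent and zero unanimous FCAF that is not unanimous. So it is not a weighted arithmetic mean.

Now let $F$ be a $(p-1)$-person lottery rule. On the three objects attached to $T$, it is a random dictatorship with some weights $w^T$. This follows from Corollary 2(a) with $m=3$, $q_1=1$ and $q_2=2$, applied to its extension.

Any $T,T'\in\mathcal T$ both separate some pair of types $t,t'$, because both are nonempty and proper. Let person $j$ give $x_0$ the type $t$, and let the others give it $t'$. The social degree of $t$ then equals both $w_j^T$ and $w_j^{T'}$. So all the $w^T$ equal one vector $w$.

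For any input, $F(v_1,\dots,v_{p-1})(x_0)-\sum_jw_jv_j(x_0)$ is therefore orthogonal to every $\mathbf 1_T$, and so is a multiple of $d$. It vanishes at a type that nobody chose. Since $d$ has no zero entry, the difference is zero. Thus $F$ is a random dictatorship. ∎
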